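# Volatility forecast ranking beyond robust proxies: The price of transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volatility forecasts are usually ranked by their empirical losses against one common proxy. We ask how much accuracy this loses under heavy tails, and whether the proxy or the ranking is responsible. Consider $M$ forecasts of independent returns with bounded fourth moments. We require that any fixed pair whose losses differ by more than $K$ standard errors be ordered correctly with probability $1-\delta$. If each pair is judged separately and cycles are tolerated, the smallest $K$ is of order $\sqrt{\log(1/\delta)}$. For the best proxy we show that it is of order $\min\{\delta^{-1/2},\sqrt{\log(M/\delta)}\}$, so a proxy pays a Bonferroni correction even for a single pair. We then construct a ranking without a proxy that attains $\min\{\delta^{-1/2},(\log M)^{1/4}\}$ up to powers of $\log(1/\delta)$, and prove that no ranking does better, up to such factors. In particular, a rule that judges two forecasts at a time and never produces a cycle improves on raw squared returns by at most a logarithmic factor.

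## 1 Introduction

Because volatility is never observed, its forecasts are evaluated against a proxy. Hansen and Lunde (2006) and Patton (2011) identified the losses for which an unbiased proxy preserves the ranking in expectation. Wang, An and Zhu (2021) observed that this says little about a given sample. Assuming only four moments, they built clipped and Huber proxies whose error in a loss difference obeys a sub-Gaussian deviation bound. Frederiksen, Matsui and Pedersen (2026) give an asymptotic treatment of forecast comparison under heavier tails.

In the bounds of Wang, An and Zhu, two forecasts enter through their largest daily discrepancy. The standard error of a loss difference is governed instead by their Euclidean distance, which is a much finer scale when the forecasts disagree mainly on a few days. For a single pair, the methods of Catoni (2012) and Devroye et al. (2016) give sub-Gaussian accuracy on this scale. But the truncation then depends on the pair, and the verdicts can form cycles. A common proxy rules out cycles. What does this cost, and is a proxy the cheapest way to do it?

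We answer both questions. The table shows how many standard errors must separate a fixed pair among $M$ forecasts for it to be ordered correctly with probability $1-\delta$.

| Type of rule | Minimax separation |
|---|---|
| Pairwise verdicts, cycles allowed | $\sqrt{\log(1/\delta)}$ |
| Any ranking | $\min\{\delta^{-1/2},(\log M)^{1/4}\}$ |
| Ranking by a proxy | $\min\{\delta^{-1/2},\sqrt{\log(M/\delta)}\}$ |

The first row is classical. The third is sharp up to constants and the second up to powers of $\log(1/\delta)$. To our knowledge both are new.

The closest earlier methods reconcile robust comparisons by making many of them correct simultaneously. Examples are the test-based estimators of Birgé (2006), the tournaments of Lugosi and Mendelson (2020), and the optimal uniform mean estimator of Bartl and Mendelson (2025). For a general class of $M$ elements, simultaneous accuracy costs $\sqrt{\log M}$. Our main point is that transitivity is strictly cheaper, although it is not free.

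Our ranking writes each forecast as a sum of links and estimates every link robustly, as Bartl and Mendelson do. The links come from the projection mechanism of Nikolov, Talwar and Zhang (2013) in differential privacy, a chained version of which is due to Błasiok et al. (2019). Averaging clipped sums over Gaussian perturbations also appears in Catoni and Giulini (2017). What we add is a decomposition that is Lipschitz in the forecast, so that the errors of nearby forecasts cancel, and a lexicographic rule that merges all distance scales. Our lower bounds hide a random sign pattern, in the spirit of fingerprinting arguments (Bun, Ullman and Vadhan, 2014). Since a ranking reports no numerical estimates, we connect it to such an argument through a planar area inequality.

Section 2 formulates the problem. Section 3 treats proxies, Section 4 treats general rankings, and Section 5 discusses limitations. The appendix contains the proofs.

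## 2 Evaluation of many volatility forecasts

### 2.1 Problem setup

**Assumption 1.** The returns $X_1,\dots,X_T$ are independent, with $\mathbb EX_t=0$, $\mathbb EX_t^2=\sigma_t^2$ and $\mathbb EX_t^4\le1$.

The volatility need not be smooth. We fix a robust loss in the sense of Patton (2011),
$$L(\sigma^2,h)=\tilde C(h)+B(\sigma^2)+C(h)(\sigma^2-h),$$
where $C=\tilde C'$ is continuous and strictly decreasing on $(0,\infty)$. The choices $C(h)=-2h$ and $C(h)=1/h$ give the MSE and QL losses.

Let $h^1,\dots,h^M\in(0,\infty)^T$ be distinct deterministic forecasts, with true losses $R_i=\sum_tL(\sigma_t^2,h_t^i)$. Put
$$\mu=(\sigma_t^2)_{t\le T},\qquad q^i=(C(h_t^i))_{t\le T},\qquad f_i=\sum_t\{\tilde C(h_t^i)-h_t^iC(h_t^i)\}.$$
Then
$$R_j-R_i=f_j-f_i+\langle q^j-q^i,\mu\rangle. \tag{2.1}$$
Substituting squared returns for $\mu$ gives an unbiased estimate whose standard error is at most the Euclidean distance $d_{ij}=\|q^j-q^i\|$.

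Throughout, $M\ge2$, $0<\delta\le1/10$ and $z=\log(1/\delta)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We write $[n]=\{1,\dots,n\}$, and $\psi_c(x)=\operatorname{sgn}(x)\min(|x|,c)$ is the derivative of the Huber loss.

**Remark 1.** By conditioning, the forecasts may depend on any information independent of the evaluation returns. If $\mathbb EX_t^4\le v_t$ with known $v_t$, our upper bounds hold after replacing $X_t^2$ by $X_t^2/\sqrt{v_t}$ and $q_t^i$ by $\sqrt{v_t}\,q_t^i$.

### 2.2 The margin of a comparison rule

A *comparison rule* names a winner in every pair. It may use the returns, all the forecasts, $\delta$ and an independent random seed. The rule has *margin* $K$ if, for every law satisfying Assumption 1 and every pair $i,j$,
$$R_j-R_i>Kd_{ij}\quad\Longrightarrow\quad\mathbb P(i\text{ beats }j)\ge1-\delta. \tag{2.2}$$
This guarantee concerns one pair at a time.

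A rule is a *ranking* if its verdicts always form a total order. It is a *proxy ranking* if it computes some $\hat\sigma^2\in\mathbb R^T$ and sorts the forecasts by increasing $f_i+\langle q^i,\hat\sigma^2\rangle$, breaking ties in any way. Up to a common term, this quantity is the empirical loss $\sum_tL(\hat\sigma_t^2,h_t^i)$.

For each of the three types, consider the infimum of all $K$ such that every family of at most $M$ forecasts, over any horizon $T$, admits a rule of that type with margin $K$. We denote these infima by
$$K_{\rm pair}\le K_{\rm rank}\le K_{\rm proxy}.$$
For bounded returns, Hoeffding's inequality gives the squared-return proxy a margin of order $\sqrt z$ for every $M$. The gaps found below are therefore caused by heavy tails. Our benchmark is the following standard fact.

**Theorem 1.** $K_{\rm pair}\asymp\sqrt z$.

## 3 Ranking via a volatility proxy

Two proxies suggest themselves. Raw squared returns are controlled by Chebyshev's inequality. Alternatively, one can look for a vector consistent with Bonferroni intervals for all pairs. In the worst case, nothing improves on the better of these two.

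**Theorem 2.** $K_{\rm proxy}\asymp\min\{\delta^{-1/2},\sqrt{z+\log M}\}$.

**Remark 2.** The lower bound covers every proxy, including those that use the whole sample and are tailored to the forecasts. Pairs that differ on few days force the proxy to discard large returns. Pairs that differ on many days need their total contribution. When there are enough pairs of the second kind, the discarded amount cannot be reassigned to other days in a way that serves them all.

## 4 Ranking without a proxy

### 4.1 Robust scores

A proxy gives a score that is linear in $q^i$, apart from the known term $f_i$. We now build a nonlinear score. Take at most $M$ forecasts with all $d_{ij}\le D$, an integer $\ell\ge1$ and a deviation parameter $z_0\ge1$. Set
$$w=4\sqrt{2\log M},\qquad r_k=2^{-k}D,\qquad\nu_k=r_k/w,\qquad\tau=(2w/z_0)^{1/2}\ell^{-1/4}.$$

Let $G$ be standard Gaussian in $\mathbb R^T$, and start from the residuals $\rho_0^i=q^i-q^1$. For $0\le k\le\ell-2$, let $\Pi_k$ be the Euclidean projection onto the convex hull of $\{\rho_k^i\}_i$, and define
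$$U_k^i=\Pi_k(\rho_k^i+\nu_kG),\qquad\rho_{k+1}^i=\rho_k^i-\mathbb E_GU_k^i.$$
The last link is $U_{\ell-1}^i=\rho_{\ell-1}^i$, so that $q^i-q^1=\sum_{k<\ell}\mathbb E_GU_k^i$. The score of forecast $i$ is
$$Z_i=f_i+\sum_{t=1}^T\sum_{k=0}^{\ell-1}\mathbb E_G\,\psi_{\tau\nu_k}\big(U_{k,t}^iX_t^2\big). \tag{4.1}$$

**Theorem 3.** Let $K_0=9\,\ell^{3/4}z_0^{1/2}(\log M)^{1/4}$ and $\mathcal E_{ij}=(Z_j-Z_i)-(R_j-R_i)$. Under Assumption 1, every pair satisfies $\mathbb E|\mathcal E_{ij}|\le K_0d_{ij}$. If moreover $d_{ij}\ge2^{-\ell}D$, then
$$\mathbb P(|\mathcal E_{ij}|>K_0d_{ij})\le2e^{-z_0}.$$

**Remark 3.** Gaussian smoothing limits the influence of one return on $Z_j-Z_i$ to $\tau d_{ij}$ per link. Projection keeps each link within $w$ noise levels of the origin, so the clipping bias is of order $wd_{ij}/\tau$. Balancing the two produces $\sqrt w\asymp(\log M)^{1/4}$.

### 4.2 From scores to a ranking

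Sorting by (4.1) suffices when the distances $d_{ij}$ span few scales. For a general family we grade the forecasts at every scale. Put
$$m=\big\lceil\log_2\{36(1+\log M)/\delta\}\big\rceil,\qquad\ell=2m,\qquad z_0=\log\{4(m+1)/\delta\}.$$
For each integer $n$ from $\lfloor\log_2\max d_{ij}\rfloor$ down to $\lfloor\log_2\min_{i\ne j}d_{ij}\rfloor$, carry out three steps.

1. Draw a radius uniformly from $[D/4,D/2]$, where $D=2^{n+m}$, and list the forecasts in random order. Assign each forecast to the first one on the list within that radius. This partition is due to Calinescu, Karloff and Rabani (2005).
2. Compute the scores (4.1) within each cluster, and call them $Z_i^{(n)}$.
3. Draw $\omega_n$ uniformly from $[0,1]$, and give forecast $i$ the grade $\lfloor Z_i^{(n)}/(2^nK_0)+\omega_n\rfloor$.

Sort the forecasts lexicographically by their grades, beginning with the largest $n$. Smaller grades win, and remaining ties are broken by index.

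**Theorem 4.** This ranking has margin $2K_0$. Consequently,
$$K_{\rm rank}\lesssim z^{5/4}\,\Gamma,\qquad\text{where }\Gamma=\min\{\delta^{-1/2},(\log M)^{1/4}\}.$$

### 4.3 The price of transitivity

The fourth root cannot be improved, however the ranking is produced.

**Theorem 5.** $K_{\rm rank}\gtrsim\Gamma/\log(2+\Gamma)$.

**Remark 4.** Since $\log(2+\Gamma)\lesssim z$, Theorems 4 and 5 agree up to powers of $z$ for all $M$. When $\log M\asymp1/\delta$, for example, the three margins are of order $1$, $\delta^{-1/4}$ and $\delta^{-1/2}$, up to such powers. All our lower bounds use returns with bounded kurtosis and variances in $[1/2,3/4]$.

Letting $M$ grow gives a statistical counterpart of the impossibility theorem of Arrow (1951).

**Corollary 1.** Suppose that, for every $T$, a rule decides between any two forecasts using only those forecasts, the returns and a common random seed. If it has margin $K$ for all pairs and never produces a cycle, then $K\gtrsim\delta^{-1/2}/z$.

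Indeed, such a rule is a ranking on every finite family. Raw squared returns give a rule of this kind with margin $\delta^{-1/2}$. A rule with sub-Gaussian accuracy on every pair must therefore sometimes produce cycles.

## 5 Discussions

Under heavy tails, ranking many forecasts is harder than comparing each pair, and ranking them by a proxy is harder still. The distinction matters for rich families, such as grids over models with many parameters, where $\log M$ grows with the number of parameters. When $M$ is at most polynomial in $1/\delta$, Theorems 1 and 2 show that a suitable proxy loses only a constant factor.

Several questions remain. We have not determined the exact power of $z$ in $K_{\rm rank}$, and we have not tested the procedure on data. Our upper bounds need a known bound on the fourth moments. Finally, the score (4.1) uses the entire path of each forecast, so Theorem 4 does not cover forecasts that are updated with the evaluation returns. The lower bounds still apply to that larger class, but we do not know whether the fourth root is attainable there.

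## Appendix A. Proofs

We use Bernstein's inequality in the following form. If the $\zeta_t$ are independent, $|\zeta_t|\le b$ and $\sum_t\mathbb E\zeta_t^2\le v$, then for $x>0$,
$$\mathbb P\Big(\Big|\sum_t(\zeta_t-\mathbb E\zeta_t)\Big|>\sqrt{2vx}+bx\Big)\le2e^{-x}. \tag{A.1}$$
The function $\chi_c(x)=x-\psi_c(x)$ is 1-Lipschitz and vanishes on $[-c,c]$. Hence
$$|\chi_c(x)-\chi_c(x')|\le|x-x'|\,(|x|+|x'|)/c. \tag{A.2}$$
We also use the identity
$$L(y,h)-L(y,h')=\{C(h)-C(h')\}(y-h')+\int_{h'}^h\{C(x)-C(h)\}\,dx. \tag{A.3}$$
For $h\ne h'$, the integral is positive and at most $|h-h'|\,|C(h)-C(h')|$.

### A construction for the lower bounds

*Returns.* Let $K,N$ be positive integers, let $u\ge2$ be a power of two, and put $p=u^{-2}$. There are $2N$ dates labelled $(t,\pm1)$, $t\in[N]$, and $4K^2$ auxiliary dates.

For $s\in\{\pm1\}^N$ and $S\subseteq[N]$, define a law $\mathbb P_{s,S}$ as follows. The returns have independent fair signs. Every squared return equals $1/2$, except that independently for each $t$, the one at date $(t,s_t)$ jumps to $1/2+u/4$. The jump has probability $p$ if $t\notin S$ and $2p$ if $t\in S$. Fourth moments are at most $(1/2+\sqrt2/4)^2<1$, so Assumption 1 holds.

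Write $\mathbb P_s=\mathbb P_{s,\emptyset}$, and let $J\subseteq[N]$ be the set of indices with a jump. The difference $\theta_t=\sigma^2_{(t,1)}-\sigma^2_{(t,-1)}$ equals $s_t/(4u)$ off $S$ and $s_t/(2u)$ on $S$.

*Forecasts.* For $(a,b)$ in a finite subset of $\mathbb Z^N\times\mathbb Z$ and small $\varepsilon>0$, define the forecast $(a,b)$ by
$$C(h)=C(1/2)\pm\varepsilon a_t\ \text{ at date }(t,\pm1),\qquad C(h)=C(3/2)-\frac{\varepsilon b}{4K^2}\ \text{ at auxiliary dates}.$$
By (A.3), as $\varepsilon\to0$,
$$R(a,b)-R(0,0)=\varepsilon\{b+\langle a,\theta\rangle\}+o(\varepsilon). \tag{A.4}$$
The distance from $(a,b)$ to $(a+v,b+x)$ is $\varepsilon\{2\|v\|^2+x^2/(4K^2)\}^{1/2}$. There are finitely many pairs and laws. We can therefore fix $\varepsilon$ so small that, under any rule with margin $K$, the former forecast beats the latter with probability at least $1-\delta$ whenever
$$x+\langle v,\theta\rangle>\sqrt2K\|v\|+|x|/2. \tag{A.5}$$

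*Parameters.* Except in the proof of Theorem 1, we take
$$N=256K^2u^2,\qquad H=16K^2u,\qquad\text{so that}\quad Np=256K^2,\quad N=16uH.$$
Condition (A.5) then holds in two cases.

* **(F1)** The law is any $\mathbb P_{s,S}$, the vector $v$ has at most $u^2$ nonzero entries, and $x\ge\max(1,4K\|v\|)$. Here $|\langle v,\theta\rangle|\le\|v\|/2$.
* **(F2)** The law is $\mathbb P_s$, $v=s$ and $|x|\le H$. Here $\langle v,\theta\rangle=4H$ and $K\|v\|=H$.

For each $n\in\{1,4,16,\dots,u^2\}$, we divide $[N]$ into consecutive *blocks* of size $n$.

**Lemma 1.** For every block $S$ and every nonnegative function $\alpha$ of the returns and the seed,
$$\mathbb E_s\big[|J\cap S|\,\alpha\big]\le8\,\mathbb E_{s,S}\,\alpha.$$

**Proof of Lemma 1.** Put $j=|J\cap S|$. Since $|S|\le1/p$ and $p\le1/4$,
$$\frac{d\mathbb P_{s,S}}{d\mathbb P_s}=2^j\Big(\frac{1-2p}{1-p}\Big)^{|S|-j}\ge2^j(1-2p)^{1/p}\ge\frac{2^j}{16}\ge\frac j8.\qquad\square$$

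### Proof of Theorem 1

Put $q=q^j-q^i$, $x=\log(2/\delta)$, $c=d_{ij}/\sqrt x$ and $A_{ij}=\sum_t\psi_c(q_tX_t^2)=-A_{ji}$. As an estimate of $\langle q,\mu\rangle$, this has bias at most $d_{ij}\sqrt x$ by (A.2). Then (A.1) gives
$$\mathbb P\big(|A_{ij}-\langle q,\mu\rangle|>4d_{ij}\sqrt{\log(2/\delta)}\big)\le\delta. \tag{A.6}$$
Deciding by the sign of $f_j-f_i+A_{ij}$ proves the upper bound.

For the lower bound, take $u=2$, $N=\lfloor z\rfloor$ and the forecasts $(0,0)$ and $(\mathbf 1,0)$. Their distance is $\varepsilon\sqrt{2N}$, and their loss difference under $\mathbb P_{\pm\mathbf 1}$ is $\pm\varepsilon N/8+o(\varepsilon)$. For small $\varepsilon$, a rule with margin below $\sqrt{N/128}$ must distinguish the two laws with both error probabilities at most $\delta$. But the laws coincide on $\{J=\emptyset\}$, which has probability $(3/4)^N>2\delta$. $\square$

### Proof of Theorem 2

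*Upper bound.* Squared returns have margin $\delta^{-1/2}$ by Chebyshev's inequality. For the other bound, compute the $A_{ij}$ at level $\delta/M^2$. If possible, choose $\hat\sigma^2\in[0,1]^T$ such that
$$|A_{ij}-\langle q^j-q^i,\hat\sigma^2\rangle|\le4d_{ij}\sqrt{\log(2M^2/\delta)}\quad\text{for all }i\neq j.$$
By (A.6), $\mu$ is feasible with probability at least $1-\delta$. The margin is thus at most $8\sqrt{\log(2M^2/\delta)}$.

*The hard family.* Given $K$, take $2^{12}K\le u<2^{13}K$. For sign vectors $s^1,\dots,s^{M'}$, consider the following forecasts:

* $(0,0)$;
* $(-s^i,H)$ for $i\le M'$;
* $(\pm v,-4K\sqrt n)$ for every block $S$, of size $n$, and every $v\in\{0,1\}^S$ extended by zero.

Suppose that a proxy has margin $K$ on this family. Put $\hat\theta_t=\hat\sigma^2_{(t,1)}-\hat\sigma^2_{(t,-1)}$, and let $\gamma$ be the average of $3/2-\hat\sigma^2$ over the auxiliary dates. The integral in (A.3) is positive, so $(a,b)$ can beat $(0,0)$ only if $\langle a,\hat\theta\rangle+b\gamma<0$.

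Set $\phi=\hat\theta/\gamma$ if $\gamma>0$, and $\phi=0$ otherwise. By (F1) with $v=0$, we have $\gamma>0$ with probability at least $1-\delta$. Applying (F1) to $\pm v$, and then (F2), gives
$$\mathbb P_{s,S}\big(|\langle v,\phi\rangle|>4K\sqrt n\big)\le2\delta,\qquad\mathbb P_{s^i}\big(\langle s^i,\phi\rangle>H\big)\ge1-2\delta. \tag{A.7}$$

*The jumps contribute little.* Suppose that $|\phi_t|>8K\sqrt n$ for some $t\in S$. Pairing the vectors that differ only at $t$ shows that at least half of all $v\in\{0,1\}^S$ satisfy $|\langle v,\phi\rangle|>4K\sqrt n$. By (A.7), this event has $\mathbb P_{s,S}$-probability at most $4\delta$. Lemma 1, summed over the blocks of size $n$, yields
$$\mathbb E_s\#\{t\in J:|\phi_t|>8K\sqrt n\}\le32\delta N/n.$$
With $n=u^2$, we get $\mathbb P_s(\max_{t\in J}|\phi_t|>8Ku)\le2^{13}K^2\delta$. Summing over the smaller sizes gives
$$\mathbb E_s\sum_{t\in J}\min(|\phi_t|,8Ku)\le8KNp+\sum_n8K\sqrt n\,\frac{32\delta N}n\le\Big(\frac1{32}+2^{13}Ku\delta\Big)H.$$
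If $K^2\delta$ is below a small absolute constant, Markov's inequality gives $\mathbb P_s(\sum_{t\in J}|\phi_t|\ge H)\le1/8$. Together with (A.7),
$$\mathbb P_{s^i}\Big(\sum_{t\notin J}s_t^i\phi_t>0\Big)\ge\frac34\quad\text{for every }i. \tag{A.8}$$

*The other dates cannot compensate.* Suppose that every choice of sign vectors admits such a proxy, and fix one for each choice. Draw the $s^i$ independently and uniformly, draw $I$ uniformly from $[M']$, and generate returns from $\mathbb P_{s^I}$. The set $J$ is independent of $I$ and of the sign vectors.

Condition on the returns, the seed and all the restrictions $s_J^i$. This determines $\mathcal A=\{i:s_J^i=s_J^I\}$, and $I$ is uniform on $\mathcal A$. The restrictions to $J^c$ remain independent and uniform, and they are independent of $I$. The vector $\phi$ may depend on them, but not on $I$.

Open half-spaces through the origin have VC dimension at most $N$, and each has probability at most $1/2$ under uniform signs. For $k$ independent samples and a class of VC dimension at most $N$, the expected supremum of the deviations between empirical and true probabilities is $O(\sqrt{N/k})$ (Vershynin, 2018, Theorem 8.3.23). Hence
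$$\mathbb P\Big(\sum_{t\notin J}s_t^I\phi_t>0\Big)\le\frac12+O\big(\mathbb E\sqrt{N/|\mathcal A|}\big).$$
Given $J$, the variable $|\mathcal A|-1$ is binomial with parameters $M'-1$ and $2^{-|J|}$. Therefore
$$\mathbb E|\mathcal A|^{-1}\le\mathbb E2^{|J|}/M'\le e^{256K^2}/M'.$$
Taking $M'$ to be a large constant multiple of $Ne^{256K^2}$ contradicts (A.8).

The family has at most $1+M'+4N2^{u^2}=e^{O(K^2)}$ members. Thus $K_{\rm proxy}\ge K$ for every positive integer $K$ below a small multiple of $\min\{\delta^{-1/2},\sqrt{\log M}\}$. Combining this with $K_{\rm proxy}\ge K_{\rm pair}\gtrsim\sqrt z$ completes the proof. $\square$

### Proof of Theorem 3

*Size of the links.* We show by induction that $\|\rho_k^i\|\le r_k$ for all $i$. By convexity, this also gives $\|U_k^i\|\le r_k$. The case $k=0$ holds by assumption. Since $\rho_k^i$ lies in the set onto which we project,
$$\|\rho_k^i-U_k^i\|^2\le\nu_k\langle G,U_k^i-\rho_k^i\rangle.$$
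Jensen's inequality and the Gaussian maximal inequality then give
$$\|\rho_{k+1}^i\|^2\le\nu_k\,\mathbb E_G\max_j\langle G,\rho_k^j\rangle\le\nu_kr_k\sqrt{2\log M}=r_k^2/4.$$

*Differences of the links.* Fix a pair, and write
$$d=d_{ij},\qquad\Delta_k=\rho_k^j-\rho_k^i,\qquad V_k=U_k^j-U_k^i,\qquad\beta_k^2=\mathbb E_G\|V_k\|^2.$$
Convex projections are firmly nonexpansive, that is, $\|V_k\|^2+\|\Delta_k-V_k\|^2\le\|\Delta_k\|^2$. Averaging over $G$ gives $\beta_k^2+\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2$ for $k\le\ell-2$. Since $\beta_{\ell-1}=\|\Delta_{\ell-1}\|$, we obtain
$$\|\Delta_k\|\le d,\qquad\sum_k\beta_k^2\le d^2,\qquad\sum_k\beta_k\le\sqrt\ell\,d.$$

*Variance and bias.* We have $Z_j-Z_i=f_j-f_i+\sum_t\zeta_t$, where the variables
$$\zeta_t=\sum_k\mathbb E_G\big[\psi_{\tau\nu_k}(U_{k,t}^jX_t^2)-\psi_{\tau\nu_k}(U_{k,t}^iX_t^2)\big]$$
are independent. Because $|\zeta_t|\le X_t^2\sum_k\mathbb E_G|V_{k,t}|$, Minkowski's inequality gives $\sum_t\mathbb E\zeta_t^2\le\ell d^2$. Next, $\sum_k\mathbb E_GV_k=q^j-q^i$. By (2.1), (A.2) and the Cauchy–Schwarz inequality,
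$$|\mathbb E\mathcal E_{ij}|\le\sum_k\frac{\mathbb E_G\sum_t|V_{k,t}|(|U_{k,t}^i|+|U_{k,t}^j|)}{\tau\nu_k}\le\sum_k\frac{2r_k\beta_k}{\tau\nu_k}\le\frac{2w\sqrt\ell}\tau\,d.$$
It follows that $\mathbb E|\mathcal E_{ij}|\le(2w\sqrt\ell/\tau+\sqrt\ell)\,d\le K_0d$.

*Range.* For $k\le\ell-2$, the $k$th term of $\zeta_t$ is the difference between the integrals of one function, bounded by $\tau\nu_k$, under $\mathcal N(\rho_k^j,\nu_k^2I)$ and $\mathcal N(\rho_k^i,\nu_k^2I)$. By Pinsker's inequality, these laws have total variation distance at most $d/(2\nu_k)$. The term is therefore at most $\tau d$ in absolute value.

The last term is at most $2\tau\nu_{\ell-1}=4\tau2^{-\ell}D/w$. This is also at most $\tau d$ when $d\ge2^{-\ell}D$, because $w\ge4$. In that case $|\zeta_t|\le\ell\tau d$, and (A.1) shows that, with probability at least $1-2e^{-z_0}$,
$$\frac{|\mathcal E_{ij}|}d\le\frac{2w\sqrt\ell}\tau+\ell\tau z_0+\sqrt{2\ell z_0}=2\sqrt{2wz_0}\,\ell^{3/4}+\sqrt{2\ell z_0}\le K_0.\qquad\square$$

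### Proof of Theorem 4

The clusters in step 1 have diameter at most $D$. We recall the standard bound on the probability of separating $i$ and $j$. The $k$th closest point to the set $\{i,j\}$ can be the first to capture one of them, and miss the other, only if two independent events occur. It must precede the $k-1$ closer points, and the radius must lie between its distances to $i$ and $j$. Summing over $k$ bounds the separation probability by $4(1+\log M)d_{ij}/D$.

Suppose that $R_j-R_i>2K_0d$, where $d=d_{ij}$, and put $n_0=\lfloor\log_2d\rfloor$. Consider three bad events.

1. The pair is separated at some level $n\ge n_0$. Summing over $n$, this has probability at most $16(1+\log M)2^{-m}$.
2. At some level $n_0\le n\le n_0+m$, the pair shares a cluster but $Z_j^{(n)}-Z_i^{(n)}\le K_0d$. At these levels $d\ge2^{n-m}=2^{-\ell}D$, so Theorem 3 bounds the probability by $2(m+1)e^{-z_0}=\delta/2$.
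3. At some level $n>n_0+m$, the pair shares a cluster but $i$ has the larger grade. Given the scores, the probability at level $n$ is at most $(Z_i^{(n)}-Z_j^{(n)})_+/(2^nK_0)$. Its expectation is at most $d2^{-n}$ by Theorem 3, and the sum over these levels is at most $2\cdot2^{-m}$.

By the choice of $m$, the three probabilities sum to at most $\delta$. Outside these events, the grade of $i$ is no larger than that of $j$ at any level above $n_0$. At level $n_0$ it is strictly smaller, since the scores differ by more than $2^{n_0}K_0$. Hence $i$ beats $j$.

If $\log M\le\delta^{-2}$, then $\ell\lesssim z$ and $z_0\lesssim z$, so $K_0\lesssim z^{5/4}\Gamma$. Otherwise, squared returns have margin $\delta^{-1/2}=\Gamma$. $\square$

The last proof uses a planar inequality of isoperimetric type.

**Lemma 2.** If $f,g$ are continuous, piecewise linear and compactly supported on $\mathbb R$, then
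$$\Big|\int f\,dg\Big|\le\int|f|\,|df|+\int|g|\,|dg|.$$

**Proof of Lemma 2.** The function $\Phi(x,y)=\operatorname{sgn}(xy)\int_0^{|x|}\min(r,|y|)\,dr$ is continuously differentiable, with $\partial_x\Phi=\psi_{|x|}(y)$ and $\partial_y\Phi=x-\psi_{|y|}(x)$. Its differential integrates to zero along the closed curve $(f,g)$. Hence
$$\int f\,dg=\int\psi_{|g|}(f)\,dg-\int\psi_{|f|}(g)\,df.$$
The two integrands on the right are bounded by $|g|$ and $|f|$ respectively. $\square$

### Proof of Theorem 5

Let $A$ be a large absolute constant, and let $K\ge A$ be an integer with $\sqrt\delta\,K\log K\le1/A$. Take $AK\log K\le u<2AK\log K$ and $\Lambda=K^3N$. We use all the forecasts
$$(a,b)\in\{0,\dots,2\Lambda\}^N\times[H].$$
The logarithm of their number is $O(K^4\log^3K)$. Suppose that some ranking has margin $K$ on this family. We derive a contradiction in four steps.

*Step 1: a numerical summary of the ranking.* Fix one realization of the ranking, with the best forecast in position 1. Call $(a,b)$ and $(a',b')$ *inverted* if $b\ne b'$ and the one with the larger second coordinate wins.

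Let $F_a$ be the distribution function of the position of $(a,b)$, for $b$ uniform on $[H]$, plus an independent uniform variable on $(0,1)$. For independent uniform $b,b'\in[H]$, define
$$W(a,a')=\int F_a\,dF_{a'},\qquad\kappa(a,a')=\mathbb P_{b,b'}\{b=b'\text{, or }(a,b),(a',b')\text{ are inverted}\}.$$
For $a\ne a'$, the number $W(a,a')$ is the probability that $(a,b)$ beats $(a',b')$.

Evaluate $F_{a'}$ at the perturbed position of $(a,b)$. The mean absolute difference between this value and $(b-1)/H$ is at most $\kappa(a,a')$. Applying this also with $a'=a$ gives
$$\int|F_a-F_{a'}|\,dF_a\le\kappa(a,a)+\kappa(a,a'). \tag{A.9}$$

Now let $a$ be uniform on $[\Lambda]^N$, and put
$$\bar W(y)=\mathbb E_aW(a,a+y),\qquad\bar\kappa(y)=\mathbb E_a\kappa(a,a+y).$$
Every shift of $a$ used below has $\ell_1$-norm at most $2N$. It changes the mean of a $[0,1]$-valued function by at most $2N/\Lambda=2K^{-3}$.

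Apply Lemma 2 to $f=F_a-F_{a+v}$ and $g=F_{a+y+v}-F_{a+y}$. Bound its right-hand side by (A.9), using $|df|\le dF_a+dF_{a+v}$ and the analogous bound for $g$. Averaging over $a$ yields
$$|\bar W(y+v)-2\bar W(y)+\bar W(y-v)|\le4\bar\kappa(v)+4\bar\kappa(0)+O(K^{-3}). \tag{A.10}$$

*Step 2: from second to first differences.* We telescope as in Marchaud's inequality from approximation theory. Let $e_t$ be the $t$th unit vector and $k_*=\lceil3\log_2K\rceil$. For $y\in\{-1,0,1\}^N$, put
$$D_k=2^{-k}\{\bar W(y+2^ke_t)-\bar W(y)\}.$$
Then $|D_{k_*}|\le K^{-3}$ and
$$D_{k+1}-D_k=2^{-k-1}\{\bar W(y+2^{k+1}e_t)-2\bar W(y+2^ke_t)+\bar W(y)\}.$$
By (A.10), uniformly in $y$,
$$|\bar W(y+e_t)-\bar W(y)|\lesssim\lambda_t:=K^{-3}+\bar\kappa(0)+\sum_{k=0}^{k_*-1}2^{-k}\bar\kappa(2^ke_t). \tag{A.11}$$

*Step 3: the ranking must respond to the jumps.* Draw $s$ uniformly and generate returns from $\mathbb P_s$. By (F2), $\mathbb E\bar W(s)\ge1-\delta$ and $\mathbb E\bar W(-s)\le\delta$.

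Given the returns and the seed, $s_J$ is known and $s_{J^c}$ is uniform. Thus $-s$ has the same conditional law as the vector $s'$ obtained from $s$ by reversing only the signs in $J$. One can pass from $s$ to $s'$ by two unit steps in each coordinate of $J$. So (A.11) gives
$$1-2\delta\le\mathbb E\{\bar W(s)-\bar W(s')\}\lesssim\mathbb E\sum_{t\in J}\lambda_t. \tag{A.12}$$

*Step 4: the response is too small.* Fix $r=2^k$ with $k<k_*$, and $b,b'\in[H]$ with $x=|b-b'|\ge8Kr$. Define
$$\iota_t=\mathbb P_a\{(a,b),(a+re_t,b')\text{ are inverted}\}.$$
Let $n$ be the largest block size with $8Kr\sqrt n\le x$, so that $1/n\le p+(16Kr/x)^2$. Choose an integer $b''$ between $b$ and $b'$, at distance at least $4Kr\sqrt n$ from both. For a block $S$ of size $n$ and $v$ uniform on $\{0,1\}^S$, put
$$\alpha_S=\mathbb P_{a,v}\{(a,b),(a+rv,b'')\text{ are inverted}\}+\mathbb P_{a,v}\{(a+rv,b''),(a,b')\text{ are inverted}\}.$$
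By (F1), $\mathbb E_{s,S}\,\alpha_S\le2\delta$.

Let $t\in S$. If $(a,b)$ and $(a+re_t,b')$ are inverted, transitivity forces one of them to be inverted with $(a+rv,b'')$. Average this statement over $a$, and over $v$ conditioned on $v_t=1$. In the second of the two resulting terms, substitute $a+re_t$ and $v-e_t$ as the new variables. Conditioning on one coordinate of $v$ costs a factor of at most two, so
$$\iota_t\le2\alpha_S+2K^{-3}.$$
The right-hand side is the same for all $t\in S$. Lemma 1, summed over blocks, therefore gives
$$\mathbb E\sum_{t\in J}\iota_t\lesssim\frac{\delta N}n+\frac1K\lesssim\frac{\delta NK^2r^2}{x^2}+K^2\delta+\frac1K.$$

We use this bound for $x\ge x_0:=8Kr(1+u\sqrt\delta)$, and the trivial bound $\mathbb E|J|=Np$ for smaller $x$. For uniform $b,b'$, each value of $x$ has probability at most $2/H$. Hence
$$\mathbb E\sum_{t\in J}\bar\kappa(re_t)\lesssim\frac{Np\,x_0}H+\frac{\delta NK^2r^2}{Hx_0}+K^2\delta+\frac1K\lesssim r\Big(\frac Ku+K\sqrt\delta\Big)+K^2\delta+\frac1K.$$
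Similarly, (F1) with $v=0$ and Lemma 1 with blocks of size $u^2$ give
$$\mathbb E\big[|J|\,\bar\kappa(0)\big]\le Np/H+8\delta Np\lesssim1/u+K^2\delta.$$
Substituting these bounds into the definition of $\lambda_t$, we obtain
$$\mathbb E\sum_{t\in J}\lambda_t\lesssim\Big(\frac Ku+K\sqrt\delta\Big)\log K+K^2\delta+\frac1K\lesssim\frac1A.$$
The implied constants in Steps 1–4 do not depend on $A$. For large $A$, this contradicts (A.12).

We have shown that $K_{\rm rank}\ge K$ for every integer $K\ge A$ such that $K\log K$ is below a small absolute multiple of $\Gamma$. This proves the theorem for large $\Gamma$. For bounded $\Gamma$, it follows from Theorem 1. $\square$
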